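# Learning distance dependent nonlocal regularization operators from one noisy measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of learning the weight of a nonlocal regularization operator without ground truth data is studied. The weights are bounded nonnegative functions of the distance which are bounded below near the origin and constant below a resolution length. The domain is either convex, or Lipschitz with a sufficiently small interaction horizon. First it is shown that the metric entropy of the associated energies is polylogarithmic in the contrast of the weights and in the resolution. Then oracle inequalities are derived for linear forward operators with finitely many outputs which do not annihilate constants, under Gaussian white noise of known level δ. Unbiased risk estimation from one measurement attains the state error of the best weight, up to a factor close to one and, for states of unit size, a remainder of order δ^{4/3} times logarithms. A penalized variant is analyzed for the L² error of spectrally truncated reconstructions. In the worst case over forward operators, both remainders are optimal up to logarithms. For nonlinear forward operators, guarantees in terms of approximate solutions of the lower level problem are obtained.

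## 1 Introduction

This work is concerned with the amount of data needed to learn a nonlocal regularization operator. We consider the regularized inverse problems

$$\min_{u\in H^s(\Omega)}\ |S(u)-y|^2+|u|_\sigma^2,\qquad |u|_\sigma^2:=\iint_{\Omega\times\Omega}\frac{|u(x)-u(x')|^2}{|x-x'|^{N+2s}}\,\sigma(|x-x'|)\,dx\,dx'. \tag{P}$$

Here $S$ is the forward operator, $y$ is a noisy measurement of the state $S(u^\dagger)$, and $\sigma\ge0$ is a weight. Holler and Kunisch [14] proposed to choose $\sigma$ such that the solutions $u_\sigma$ of (P) are close to the ground truth on a training set. In their experiments, which use up to 512 training pairs, the learned weight develops peaks at the periods of the signals.

**The learning problem.** We ask whether the training set is needed at all. Let $S$ be linear with values in $\mathbb R^n$ and $S1\neq0$. Let $y=Su^\dagger+\delta\xi$, where $\xi$ is standard Gaussian and $\delta$ is known. Then $Su_\sigma=H_\sigma y$ for a matrix $H_\sigma$, and Mallows' unbiased risk estimate [18] leads to

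$$\min_{\sigma\in W_{ad}}\ |Su_\sigma-y|^2+2\delta^2\operatorname{tr}H_\sigma\qquad\text{subject to } u_\sigma \text{ solving (P)}. \tag{BP}$$

The weights in $W_{ad}$ are at most $\gamma_2$, at least $\gamma_1$ near the origin, and constant on $(0,h)$. We assume that $\Omega$ is convex, or that it is Lipschitz and the weights have a sufficiently small horizon. Since (BP) fits a whole function to one measurement without any penalty, one might expect it to fit the noise. We prove that, with high probability, every solution $\hat\sigma$ satisfies

$$|S(u_{\hat\sigma}-u^\dagger)|^2\le(1+\eta)\min_{\sigma\in W_{ad}}|S(u_\sigma-u^\dagger)|^2+\frac{C\Lambda^8}{\eta}\Big(\delta^{4/3}|Su^\dagger|^{2/3}+\delta^2\Big)$$

for all $\eta\in(0,1]$ (Theorem 3.3). The constant is independent of $S$ and $u^\dagger$, and $\Lambda$ is logarithmic in $n$, $\gamma_2/\gamma_1$ and $1/h$. The competing weights may therefore have peaks whose height and inverse width grow like any power of $1/\delta$.

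A penalized criterion gives a corresponding result for the $L^2$ error of spectrally truncated reconstructions, with a remainder that involves the energy $|u_\sigma|_\sigma$ (Theorem 3.4). For a suitably constructed forward operator, no method can improve either remainder by more than logarithmic factors (Theorem 3.6).

The upper bounds rest on a structural property of the energies. Up to a factor $1\pm\varepsilon$, all interactions at distances beyond $h$ can be replaced by interactions at $C\varepsilon^{-2}\log^4(3\gamma_2/(\gamma_1h\varepsilon))$ distances (Theorem 2.6). Our results are statistical. We give no algorithm for the global solution of the nonconvex problem (BP), and we have not optimized the powers of the logarithms.

Section 2 contains the sparse approximation and the resulting entropy bound. Section 3 treats linear forward operators, including the elliptic source problem from [14] and the lower bound. Nonlinear forward operators are discussed in Section 4.

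**Related work.** Existence of optimal weights and optimality systems are established in [14]. Statistical guarantees for learned regularizers are given, for example, in [1, 10]. They require ground truth samples and become effective as the number of samples grows.

Without ground truth, Kneip [16] proved oracle inequalities for Mallows' criterion on ordered, commuting families of smoothers, which covers one scalar parameter. Bellec and Yang [7] showed that tuning among $q$ penalty matrices costs $C\delta^2(1+\log q)$. Discrete families of linear estimators are treated in [2, 6], and the bounds for parametrized families in [3] grow polynomially with the number of parameters. The family $(H_\sigma)$ is in general neither ordered nor commuting, and its parameter is infinite dimensional. Unbiased risk estimation is applied to the learning of a regularization operator in [19]. The idea of adding a penalty to the risk estimate in ill-posed problems is taken from [9, 11].

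Our sparse approximation uses importance sampling as introduced by Spielman and Srivastava [22]. It is modelled on the sparsification of Cayley graphs in [4, 15], see also [5]. In particular, the strategy of finding a short relation by counting and converting it into a leverage bound by random subsampling comes from [4]. Those results use a group structure, which is missing here because translations leave $\Omega$. Its substitute is Lemma 2.4, which is in the spirit of the combinatorics of periods of words [13]. Estimating suprema of quadratic forms through operator norm entropy goes back at least to [17].

## 2 Nonlocal energies

### 2.1 Preliminaries

Let $s\in(0,1)$, let $\Omega\subset\mathbb R^N$ be a bounded connected Lipschitz domain, and let $0<d_0\le d\le\operatorname{diam}\Omega$. For $0<\gamma_1\le\gamma_2$ and $0<h\le\min\{1,d_0\}$ we set

$$W_{ad}:=\{\sigma\in L^\infty(0,d):\ 0\le\sigma\le\gamma_2,\ \ \sigma\ge\gamma_1\text{ on }(0,d_0),\ \ \sigma\text{ constant on }(0,h)\},\qquad \kappa:=\frac{3\gamma_2}{\gamma_1h}.$$

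Weights are extended by zero beyond the horizon $d$. The first two conditions are those of [14]. The third is an additional restriction, which every piecewise constant discretization satisfies. The following assumption is in force throughout.

**Assumption 2.1.** Either $\Omega$ is convex, or $d\le d_\Omega$, where $d_\Omega>0$ is the constant of Lemma 2.3.

The letters $c,C$ denote positive constants that depend only on $\Omega,s,d,d_0$, unless stated otherwise. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and for operator norms, and $\|u\|_*$ for the $H^s(\Omega)$ norm of $u$ minus its mean. The energy at distance $r$ is

$$E_r(u):=\int_{\mathbb S^{N-1}}\int_{\Omega\cap(\Omega-r\theta)}|u(x+r\theta)-u(x)|^2\,dx\,d\theta,\qquad\text{so that}\qquad |u|_\sigma^2=\int_0^dE_r(u)\,\frac{\sigma(r)}{r^{1+2s}}\,dr .$$

Inequalities between quadratic forms are meant for all $u\in H^s(\Omega)$. The norm equivalence and the Poincaré–Wirtinger inequality of [14, Section 2.1], applied to the weight $\chi_{(0,d_0)}$, give

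$$\gamma_1\|u\|_*^2\le C|u|_\sigma^2\qquad\text{for all }\sigma\in W_{ad}. \tag{2.1}$$

We compare weights by Thompson's part metric for their energies,

$$\operatorname{dist}(\sigma,\tau):=\sup\big\{\,\big|\log\big(|u|_\sigma^2/|u|_\tau^2\big)\big| : u\in H^s(\Omega)\text{ not constant}\big\}.$$

**Lemma 2.2.** *For every $t\in(0,1]$ there is a bounded linear map $\Pi_t:H^s(\Omega)\to L^2(\Omega)$ of rank at most $Ct^{-N}$, vanishing on constants, such that*

$$|E_r(u)-E_{r'}(u)|+|E_r(u)-E_r(\Pi_tu)|\le Ct^c\|u\|_*^2\qquad\text{whenever }|r-r'|\le t .$$

*Proof.* Subtract the mean of $u$ and extend the result by zero. Since $s/2<1/2$, extension by zero is bounded into $H^{s/2}(\mathbb R^N)$, see [12, Section 1.4.4]. Hence $\|u(\cdot+z)-u\|_{L^2(\mathbb R^N)}\le C|z|^{s/2}\|u\|_*$. Moreover, $H^s(\Omega)$ embeds into $L^p(\Omega)$ for some $p>2$, and $\chi:=\chi_\Omega$ satisfies $\|\chi(\cdot+z)-\chi\|_{L^1}\le C|z|$.

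The inner integral in $E_r(u)$ is the squared $L^2(\mathbb R^N)$ norm of $g_r:=u(\cdot+r\theta)\chi-u\,\chi(\cdot+r\theta)$. We have $\|g_r\|\le2\|u\|$, and Hölder's inequality gives $\|g_r-g_{r'}\|\le Ct^c\|u\|_*$. This bounds the first term.

Let $\Pi_tu$ be obtained by averaging the extension over the cubes of a grid of width $t$ and restricting to $\Omega$. The translation estimate yields $\|u-\Pi_tu\|\le Ct^{s/2}\|u\|_*$. Since $E_r\le C\|\cdot\|^2$, this bounds the second term. ∎

Let $V_r(u)$ be defined like $E_r(u)$, with the integration restricted to those $(x,\theta)$ for which the segment $[x,x+r\theta]$ lies in $\Omega$. Then $V_r\le E_r$, with equality if $\Omega$ is convex.

**Lemma 2.3.** *There is $d_\Omega>0$ such that $E_r\le CV_r$ for $0<r\le d_\Omega$.*

*Proof.* By the uniform cone property there are finitely many open sets $U_i$ covering $\overline\Omega$, spherical caps $\Gamma_i$, an integer $k$, and $d_\Omega>0$ with the following property. If $x\in\Omega\cap U_i$, $e\in\Gamma_i$ and $r\le d_\Omega$, then $\Omega$ contains $[x,x+kre]$ and the closed ball of radius $r$ about $x+kre$. After decreasing $d_\Omega$, any two points $x$ and $x'=x+r\theta$ of $\Omega$ lie in a common $U_i$.

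The polygon with vertices $x,x+re,\dots,x+kre,x'+kre,\dots,x'+re,x'$ consists of $2k+1$ segments of length $r$ in $\Omega$. Apply the Cauchy–Schwarz inequality along it, average over $e\in\Gamma_i$, and integrate over $(x,\theta)$. After a translation in $x$, each segment contributes at most $CV_r(u)$. ∎

### 2.2 A redundancy property

In this subsection we fix $q\in\mathbb N$ and put $t:=d/q$ and $k:=\lceil\log_2(q+2)\rceil$.

**Lemma 2.4.** *For any integers $1\le j_1<\dots<j_k\le q$ there is an index $i$ such that $V_{j_it}\le4k\sum_{l<i}V_{j_lt}$.*

*Proof.* Let $A_0:=\{0\}$ and $A_i:=A_{i-1}\cup(j_i-A_{i-1})$. Every point of $A_i$ can be reached from $0$ by a walk in $[0,j_i]$ that uses each of the step lengths $j_1,\dots,j_i$ at most once. This follows by induction: to reach $j_i-a$, jump to $j_i$ and then follow the mirror image of the walk to $a$.

Since $|A_k|\le q+1<2^k$, one of the unions is not disjoint. Thus $a=j_i-a'$ for some $i$ and some $a,a'\in A_{i-1}$. Follow the walk to $a$, and then run through the mirror image of the walk to $a'$ backwards. This is a walk from $0$ to $j_i$ which stays in $[0,j_i]$ and uses only the lengths $j_1,\dots,j_{i-1}$, each at most twice.

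If $[x,x+j_it\theta]\subset\Omega$, the map $a\mapsto x+at\theta$ carries the walk into this segment. Minkowski's inequality and translations in $x$ give $V_{j_it}^{1/2}\le2\sum_{l<i}V_{j_lt}^{1/2}$. The claim follows from the Cauchy–Schwarz inequality. ∎

**Lemma 2.5.** *Let $w_1,\dots,w_q\ge0$ have sum $w>0$. Then there is $j$ with $w_j>0$ and*

$$w\,E_{jt}\le Ck^2\sum_{i=1}^qw_iE_{it}.$$

*Proof.* Draw $J_1,\dots,J_{2k}$ independently with $\mathbb P(J_a=j)=w_j/w$. Call a position $a$ redundant if $V_{J_at}\le4k\sum_{b\ne a}V_{J_bt}$. The positions that are not redundant carry distinct values, so by Lemma 2.4 there are fewer than $k$ of them. By symmetry, position $1$ is redundant with probability at least $1/2$.

The same is then true conditionally on $J_1=j$ for some $j$ with $w_j>0$. Taking conditional expectations gives

$$\tfrac12V_{jt}\le 8k^2w^{-1}\sum_iw_iV_{it}.$$

It remains to use $V_r\le E_r\le CV_r$ for $r\le d$. ∎

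### 2.3 Sparse approximation and entropy

**Theorem 2.6.** *Let $\varepsilon\in(0,1]$ and $K:=\kappa/\varepsilon$.*

*i) For every $\sigma\in W_{ad}$ there is a form*

$$F_\sigma=c_0\int_0^hE_r\,\frac{dr}{r^{1+2s}}+\sum_{l=1}^mc_lE_{r_l},\qquad c_l>0,\quad r_l\in(0,d],\quad m\le C\varepsilon^{-2}\log^4K,$$

*such that $\big|F_\sigma(u)-|u|_\sigma^2\big|\le\frac\varepsilon3|u|_\sigma^2$ for all $u\in H^s(\Omega)$.*

*ii) The set $W_{ad}$ can be covered by $\exp(C\varepsilon^{-2}\log^5K)$ sets of diameter at most $\varepsilon$.*

*Proof.* By scaling we may assume $\gamma_1=1$. Let $q:=\lceil K^{C_1}\rceil$ with a sufficiently large constant $C_1$, and $t:=d/q$. Since $K\ge3$, any quantity $CK^3q^{-c}$ below is at most $\varepsilon/20$. There are three steps.

*Step 1: Discretization.* Let $\gamma$ be the value of $\sigma$ on $(0,h)$, and put

$$w_j:=q^{-2}+\int_{((j-1)t,\,jt]\cap[h,d]}\frac{\sigma(r)}{r^{1+2s}}\,dr,\qquad F:=\sum_{j=1}^qw_jE_{jt}.$$

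Then $w:=\sum_jw_j\le CK^2$. By Lemma 2.2 and (2.1), the form $\gamma\int_0^hE_rr^{-1-2s}dr+F$ differs from $|\cdot|_\sigma^2$ by at most $C(K^2t^c+q^{-1})|\cdot|_\sigma^2\le\frac\varepsilon{20}|\cdot|_\sigma^2$. In particular $F\le2|\cdot|_\sigma^2$.

*Step 2: Sampling.* Apply Lemma 2.5, delete the index that it provides, and repeat until no index is left. Let $\bar w_j$ be the total weight present just before $j$ is deleted. Then

$$\bar w_jE_{jt}\le C\log^2K\ |\cdot|_\sigma^2,\qquad 1\le T:=\sum_j\frac{w_j}{\bar w_j}\le1+\log(wq^2)\le C\log K .$$

For the bound on $T$, note that the last index contributes $1$, and that every other index contributes at most $\log\bar w_j-\log(\bar w_j-w_j)$.

Draw $J_1,\dots,J_m$ independently with $\mathbb P(J_l=j)=w_j/(T\bar w_j)$, and let

$$F':=\frac Tm\sum_{l=1}^m\bar w_{J_l}E_{J_lt}.$$

Then $\mathbb EF'=F$, and each coefficient is at most $CK^3/m$. By Lemma 2.2, composition with $\Pi_t$ changes $F$ by at most $\frac\varepsilon{20}|\cdot|_\sigma^2$, and each summand of $F'$ by at most $\frac\varepsilon{20m}|\cdot|_\sigma^2$.

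On the Hilbert space $H^s(\Omega)/\mathbb R$ with norm $|\cdot|_\sigma$, the composed summands are represented by independent positive semidefinite operators $X_l$. They satisfy $\|X_l\|\le\vartheta:=Cm^{-1}\log^3K$ and $\|\sum_l\mathbb EX_l\|\le3$. They also vanish on $\ker\Pi_t$, so they act on a common space of dimension at most $Cq^N$. The matrix Bernstein inequality [23] gives

$$\mathbb P\Big(\Big\|\sum_l(X_l-\mathbb EX_l)\Big\|>\frac{\varepsilon}{20}\Big)\le Cq^N\exp(-c\varepsilon^2/\vartheta).$$

This is less than one for $m=\lceil C\varepsilon^{-2}\log^4K\rceil$. Hence some realization satisfies $|F'-F|\le\frac{3\varepsilon}{20}|\cdot|_\sigma^2$.

*Step 3: Counting.* Round $\gamma$ and the coefficients of $F'$ down to integer powers of $1+\varepsilon/10$. The resulting form $F_\sigma$ has relative error at most $\frac\varepsilon5+\frac65\cdot\frac\varepsilon{10}\le\frac\varepsilon3$. This proves i).

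Before rounding, all coefficients lie in $[m^{-1}q^{-2},CK^3]$. Thus at most $(Cq\varepsilon^{-1}\log K)^{m+1}$ different forms occur. If $F_\sigma=F_\tau$, then $\operatorname{dist}(\sigma,\tau)\le\log\frac{1+\varepsilon/3}{1-\varepsilon/3}\le\varepsilon$. This proves ii). ∎

## 3 Linear case

### 3.1 Problem setting

Let $S:L^2(\Omega)\to\mathbb R^n$ be bounded and linear with $S1\ne0$. Let $u^\dagger\in L^2(\Omega)$ be arbitrary, and

$$f:=Su^\dagger,\qquad y=f+\delta\xi,\qquad\xi\sim\mathcal N(0,I).$$

We fix a failure probability $\alpha\in(0,1)$ and set $\Lambda:=\log(n\kappa/\alpha)\ge1$.

By (2.1), the form $a_\sigma(u,v):=\langle Su,Sv\rangle+\langle u,v\rangle_\sigma$ is coercive on $H^s(\Omega)$. The solution $u_\sigma(z)$ of (P) with datum $z$ is characterized by $a_\sigma(u_\sigma(z),v)=\langle z,Sv\rangle$ for all $v$. We write

$$u_\sigma:=u_\sigma(y),\qquad H_\sigma z:=Su_\sigma(z),\qquad [z]_\sigma:=|u_\sigma(z)|_\sigma .$$

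The matrix $H_\sigma$ is symmetric, and

$$|H_\sigma z|^2+[z]_\sigma^2=\langle z,H_\sigma z\rangle. \tag{3.1}$$

It follows that $0\preceq H_\sigma\preceq I$ and $[H_\sigma z]_\sigma\le[z]_\sigma\le|H_\sigma^{1/2}z|$. The Frobenius norm is denoted by $\|\cdot\|_F$.

### 3.2 Preliminaries

**Lemma 3.1 (Stability).** *Let $\operatorname{dist}(\sigma,\tau)\le1$. Then $H_\tau\preceq3H_\sigma$ and $[z]_\tau\le C[z]_\sigma$, and*

$$|\langle x,(H_\sigma^k-H_\tau^k)z\rangle|\le C\operatorname{dist}(\sigma,\tau)\,[x]_\sigma[z]_\sigma\qquad\text{for }x,z\in\mathbb R^n,\ k\in\{1,2\}.$$

*Proof.* The first claim follows from $a_\tau\ge a_\sigma/3$ and $\langle z,H_\sigma z\rangle=\max_u\,(2\langle z,Su\rangle-a_\sigma(u,u))$.

The symmetric form $\beta:=a_\tau-a_\sigma$ satisfies $|\beta(u,v)|\le2\operatorname{dist}(\sigma,\tau)|u|_\sigma|v|_\sigma$, and

$$a_\sigma(u_\sigma(z)-u_\tau(z),v)=\beta(u_\tau(z),v).$$

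Testing with $v=u_\sigma(z)-u_\tau(z)$ gives $[z]_\sigma\le C[z]_\tau$, and the roles of $\sigma$ and $\tau$ can be exchanged. Testing with $v=u_\sigma(x)$ gives the last claim for $k=1$. For $k=2$ use $H_\sigma^2-H_\tau^2=H_\sigma(H_\sigma-H_\tau)+(H_\sigma-H_\tau)H_\tau$. ∎

By Lemma 2.2, the functions $r\mapsto E_r(u)$ with $\|u\|_*\le1$ are equicontinuous and uniformly bounded. Hence weak* convergence in $W_{ad}$ implies convergence with respect to dist, and $W_{ad}$ is compact. All criteria in this section are continuous functions of $H_\sigma$, so their minima are attained.

**Proposition 3.2 (Uniform deviations).** *Let $\mathcal G$ be a fixed set of at most $n+1$ symmetric matrices of norm at most one. With probability at least $1-\alpha/2$, the following holds for all $\sigma\in W_{ad}$, $G\in\mathcal G$ and $k\in\{1,2\}$:*

$$|\langle\xi,G(I-H_\sigma^k)f\rangle|\le C\Lambda^4\big(|G(I-H_\sigma^k)f|+[f]_\sigma\big), \tag{3.2}$$

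$$|\langle\xi,GH_\sigma^k\xi\rangle-\operatorname{tr}(GH_\sigma^k)|\le C\Lambda^4\big(\|H_\sigma\|_F+\Lambda^4\big). \tag{3.3}$$

*Proof.* By Theorem 2.6, $W_{ad}$ is covered by $\exp(C\Lambda^5)$ sets of diameter at most one. Fix one such set $B$, a weight $\tau\in B$, and $G,k$. Let $p:=C_1\Lambda^5$, and write $\|\cdot\|_p$ for the norm in $L^p(\mathbb P)$.

We shall bound the $L^p$ norms of the suprema over $B$ of the left-hand sides by the right-hand sides evaluated at $\tau$. This suffices for two reasons. First, a random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$, so a union bound applies if $C_1$ is large. Second, by Lemma 3.1, the right-hand sides at $\tau$ are at most $C$ times those at any $\sigma\in B$.

Below, $g,g'$ are independent standard Gaussian vectors and $\Delta_\sigma:=H_\sigma^k-H_\tau^k$. We use Gaussian concentration in the form $\|\phi(g)\|_p\le\mathbb E|\phi(g)|+CM\sqrt p$ for $M$-Lipschitz functions $\phi$, see [24].

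*Step 1.* We claim that for every matrix $X$ and every vector $z$,

$$\Big\|\sup_{\sigma\in B}|\langle Xg,\Delta_\sigma z\rangle|\Big\|_p\le C\Lambda^{7/2}\,\|H_\tau^{1/2}X\|\,[z]_\tau . \tag{3.4}$$

By Lemma 3.1, the map $\sigma\mapsto X^\top\Delta_\sigma z$ is Lipschitz on $B$ with constant $M:=C\|H_\tau^{1/2}X\|[z]_\tau$, and it vanishes at $\tau$. Apply Dudley's chaining bound [24] down to the scale $Mn^{-1/2}$, and estimate the last link by $\mathbb E|g|\le\sqrt n$. By Theorem 2.6, the expected supremum is at most

$$CM\Big(1+\int_{n^{-1/2}}^1\Lambda^{5/2}\,\frac{d\varepsilon}\varepsilon\Big)\le CM\Lambda^{7/2}.$$

Concentration adds $CM\sqrt p$, and (3.4) follows. To obtain the bound for (3.2), write

$$\langle\xi,G(I-H_\sigma^k)f\rangle=\langle\xi,G(I-H_\tau^k)f\rangle-\langle G\xi,\Delta_\sigma f\rangle .$$

The first term is a single Gaussian variable, and (3.4) applies to the second.

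*Step 2.* Let $\xi'$ be an independent copy of $\xi$, and put $g=(\xi+\xi')/\sqrt2$ and $g'=(\xi-\xi')/\sqrt2$. For every matrix $X$,

$$\langle\xi,X\xi\rangle-\langle\xi',X\xi'\rangle=\langle g,Xg'\rangle+\langle g',Xg\rangle .$$

By Jensen's inequality, the $L^p$ norm required for (3.3) is therefore at most

$$2\|\langle Gg,H_\tau^kg'\rangle\|_p+2\Big\|\sup_{\sigma\in B}|\langle Gg,\Delta_\sigma g'\rangle|\Big\|_p .$$

Conditioning on $g'$ bounds the first term by $C\sqrt p\,(\|H_\tau\|_F+\sqrt p)$.

*Step 3.* Let $i_*:=\lceil\log_2n\rceil$. For $0\le i<i_*$ let $Q_i$ be the spectral projection of $H_\tau$ for $(2^{-i-1},2^{-i}]$, and let $Q_{i_*}$ be the one for $[0,2^{-i_*}]$. With $Q_{\le i}:=\sum_{l\le i}Q_l$ and $Q_{<i}:=\sum_{l<i}Q_l$, we have

$$\langle Gg,\Delta_\sigma g'\rangle=\sum_i\langle Q_iGg,\Delta_\sigma Q_{\le i}\,g'\rangle+\sum_i\langle Q_ig',\Delta_\sigma Q_{<i}\,Gg\rangle .$$

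Apply (3.4) to each term, conditionally on $g'$ in the first sum and on $g$ in the second. We have $\|H_\tau^{1/2}Q_i\|\le2^{-i/2}$. The $L^p$ norms of $[Q_{\le i}g']_\tau$ and $[Q_{<i}Gg]_\tau$ are at most $(\operatorname{tr}H_\tau Q_{\le i})^{1/2}+C\sqrt p$. The total is thus at most

$$C\Lambda^{7/2}\sum_i\big(\sqrt{t_i}+2^{-i/2}\sqrt p\big),\qquad t_i:=2^{-i}\operatorname{tr}(H_\tau Q_{\le i}).$$

For $i<i_*$, an eigenvalue $\mu$ of $H_\tau$ contributes to $t_i$ only if $2^{-i}<2\mu$. Moreover $t_{i_*}\le1$. Hence $\sum_it_i\le4\|H_\tau\|_F^2+1$, and so $\sum_i\sqrt{t_i}\le C\Lambda^{1/2}(\|H_\tau\|_F+1)$. This gives the bound for (3.3). ∎

### 3.3 Oracle inequality for the state

We define the loss, the risk, and the cost functional of (BP) by

$$\ell(\sigma):=|Su_\sigma-f|^2,\qquad R(\sigma):=|(I-H_\sigma)f|^2+\delta^2\|H_\sigma\|_F^2,\qquad\Phi(\sigma):=|Su_\sigma-y|^2+2\delta^2\operatorname{tr}H_\sigma .$$

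Thus $R(\sigma)$ is the expected loss of $\sigma$ on a new measurement of $f$. Minimizing $\ell$ is the supervised learning problem with one training pair and no penalty on the weight, with the error measured in the state.

**Theorem 3.3.** *With probability at least $1-\alpha$, all $\sigma\in W_{ad}$ satisfy*

$$|\ell(\sigma)-R(\sigma)|+\big|\Phi(\sigma)-\delta^2|\xi|^2-R(\sigma)\big|\le C\Lambda^4\delta\big(R(\sigma)^{1/2}+[f]_\sigma+\Lambda^4\delta\big). \tag{3.5}$$

*On the same event, let $\hat\sigma$ minimize $\Phi$ or $\ell$ over $W_{ad}$. Then, for every $\eta\in(0,1]$,*

$$\max\{\ell(\hat\sigma),R(\hat\sigma)\}\le(1+\eta)\min_{\sigma\in W_{ad}}\min\{\ell(\sigma),R(\sigma)\}+\frac C\eta\,r_\delta,\qquad r_\delta:=\big(\Lambda^8\delta^2|f|\big)^{2/3}+\Lambda^8\delta^2 .$$

*Proof.* Write $H=H_\sigma$. From $Hy-f=-(I-H)f+\delta H\xi$ we obtain

$$\ell-R=-2\delta\langle\xi,(H-H^2)f\rangle+\delta^2\big(\langle\xi,H^2\xi\rangle-\operatorname{tr}H^2\big),$$

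$$\Phi-\delta^2|\xi|^2-\ell=2\delta\langle\xi,(I-H)f\rangle-2\delta^2\big(\langle\xi,H\xi\rangle-\operatorname{tr}H\big).$$

We have $H-H^2=(I-H^2)-(I-H)$, as well as $|(I-H^k)f|\le2R^{1/2}$ and $\delta\|H\|_F\le R^{1/2}$. Hence (3.5) follows from Proposition 3.2 with $\mathcal G=\{I\}$.

By (3.1), $[f]_\sigma^2=\langle Hf,(I-H)f\rangle\le|f|R^{1/2}$. Young's inequality now shows that the right-hand side of (3.5) is at most $\frac\eta8R(\sigma)+Cr_\delta/\eta$. Minimality of $\hat\sigma$ gives, for every $\sigma$,

$$(1-\eta/8)R(\hat\sigma)\le(1+\eta/8)R(\sigma)+Cr_\delta/\eta .$$

Using (3.5) once more on each side and $\big(\frac{1+\eta/8}{1-\eta/8}\big)^2\le1+\eta$, we obtain the claim. ∎

*Remark.* In denoising, $S$ returns the coefficients with respect to $n$ orthonormal pixel functions, and $\delta\sim n^{-1/2}$. For $\|u^\dagger\|\le1$ the remainder is then $n^{-2/3}$ up to logarithms, in every dimension. This is of lower order than the minimax rate $n^{-2t/(2t+N)}$ for Sobolev smoothness $t$ whenever $t<N$. Note also that (3.5) applies to any computed weight, whether or not it is a global minimizer.

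### 3.4 Oracle inequality for the reconstruction

For a positive eigenvalue $\lambda$ of $S^*S$, let $P_\lambda$ be the spectral projection of $S^*S$ for $[\lambda,\infty)$. Let $T_\lambda:=P_\lambda S^+$, where $S^+$ is the pseudoinverse. Then $T_\lambda S=P_\lambda$ and $\|T_\lambda\|^2=1/\lambda$. We select the truncation level together with the weight, using the observable quantities

$$\Psi(\sigma,\lambda):=\|P_\lambda u_\sigma\|^2-2\langle P_\lambda u_\sigma,T_\lambda y\rangle+2\delta^2\operatorname{tr}(T_\lambda^*T_\lambda H_\sigma),$$

$$\pi(\sigma,\lambda):=\frac{\Lambda^4\delta}\lambda\Big(|u_\sigma|_\sigma+\delta\,(\operatorname{tr}H_\sigma)^{1/2}+\Lambda^4\delta\Big).$$

**Theorem 3.4.** *There is a constant $C_0$ such that the following holds with probability at least $1-\alpha$. If $A\ge C_0$ and $(\hat\sigma,\hat\lambda)$ minimizes $\Psi+A\pi$, then $\hat u:=P_{\hat\lambda}u_{\hat\sigma}$ satisfies*

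$$\|\hat u-u^\dagger\|^2\le\min_{\sigma,\lambda}\Big\{\Big(1+\frac{C_0}A\Big)\|P_\lambda u_\sigma-u^\dagger\|^2+3A\,\pi(\sigma,\lambda)\Big\}.$$

*Proof.* Put $D(\sigma,\lambda):=\|P_\lambda u_\sigma-u^\dagger\|^2$, $G_\lambda:=\lambda T_\lambda^*T_\lambda$ and $Z_\lambda:=2\delta\langle u^\dagger,T_\lambda\xi\rangle$. We work on the event of Proposition 3.2, with $\mathcal G$ consisting of $I$ and the matrices $G_\lambda$.

*Step 1.* Write $H=H_\sigma$. Since $P_\lambda u_\sigma=P_\lambda u^\dagger+T_\lambda(Hy-f)$, we have

$$\Psi+\|u^\dagger\|^2-D+Z_\lambda=\frac{2\delta}\lambda\langle\xi,G_\lambda(I-H)f\rangle-\frac{2\delta^2}\lambda\big(\langle\xi,G_\lambda H\xi\rangle-\operatorname{tr}G_\lambda H\big).$$

By (3.1), (3.3) with $G=I$, and $\|H\|_F^2\le\operatorname{tr}H$, both $|H\xi|$ and $[\xi]_\sigma$ are at most $C((\operatorname{tr}H)^{1/2}+\Lambda^4)$. Furthermore,

$$[f]_\sigma\le|u_\sigma|_\sigma+\delta[\xi]_\sigma,\qquad|G_\lambda(I-H)f|\le|G_\lambda(Hy-f)|+\delta|H\xi|\le(\lambda D)^{1/2}+\delta|H\xi| .$$

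Inserting this in (3.2) and (3.3), and using $\pi\ge\Lambda^8\delta^2/\lambda$, we find for all $(\sigma,\lambda)$ that

$$\big|\Psi+\|u^\dagger\|^2-D+Z_\lambda\big|\le C\big(\pi+(\pi D)^{1/2}\big). \tag{3.6}$$

*Step 2.* For $\lambda<\lambda'$, the variable $Z_\lambda-Z_{\lambda'}=2\delta\langle(P_\lambda-P_{\lambda'})u^\dagger,T_\lambda\xi\rangle$ is centered Gaussian. Its standard deviation is at most $2\delta\lambda^{-1/2}\|(I-P_{\lambda'})u^\dagger\|$, and $\|(I-P_{\lambda'})u^\dagger\|^2\le D(\sigma',\lambda')$ for every $\sigma'$. There are at most $n^2$ pairs. Thus, with probability at least $1-\alpha/2$,

$$|Z_\lambda-Z_{\lambda'}|\le C\big(\pi(\sigma,\lambda)D(\sigma',\lambda')\big)^{1/2}\qquad\text{for all }\lambda<\lambda'\text{ and all }\sigma,\sigma'. \tag{3.7}$$

*Step 3.* Let hats denote values at the minimizer, and let $(\sigma,\lambda)$ be arbitrary. Minimality, (3.6) and (3.7) give

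$$\hat D+A\hat\pi\le D+A\pi+C(\hat\pi+\pi)+C\big((\hat\pi+\pi)(\hat D+D)\big)^{1/2}.$$

For a suitable $C_0$ and all $\eta\in(0,1]$, the last two terms are at most $\frac\eta3(\hat D+D)+\frac{C_0}\eta(\hat\pi+\pi)$. With $\eta=C_0/A$ we obtain $(1-\eta/3)\hat D\le(1+\eta/3)D+2A\pi$, which implies the claim. ∎

**Example 3.5 (Elliptic source problem).** Consider the forward operator $(I-\rho\Delta)^{-1}$ with Neumann conditions, which is used in the experiments of [14]. Let $(\mu_j,\varphi_j)$ be the eigenpairs of $I-\rho\Delta$, so that $\mu_j\asymp j^{2/N}$. We observe $Su=(\mu_j^{-1}\langle u,\varphi_j\rangle)_{j\le n}$ with $n\ge\delta^{-N}$.

Suppose that $\sum_j\mu_j^t\langle u^\dagger,\varphi_j\rangle^2\le1$ for some $t>0$, which need not be known. The minimax rate for the squared $L^2$ error is $\omega^{-2t}$, where $\omega:=\delta^{-2/(2t+4+N)}$, see [8]. Take $A=\Lambda$ and fix $b\in[0,2N)$. For small $\delta$, with probability at least $1-\alpha$,

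$$\|\hat u-u^\dagger\|^2\le\Big(1+\frac{C_0}\Lambda\Big)\inf\Big\{\|u_\sigma-u^\dagger\|^2:\ |u_\sigma|_\sigma^2+\delta^2\operatorname{tr}H_\sigma\le\delta^2\omega^b\Big\}+C\Lambda^9\,\omega^{-2t}\,\omega^{-\frac{t(2N-b)}{2t+4}} .$$

To see this, let $\omega_1:=\omega^{1+(2N-b)/(4t+8)}\le\delta^{-1/2}$. For small $\delta$ all modes with $\mu_j\le\omega_1^2$ are observed, and we let $P_\lambda$ project onto them. Then

$$\|P_\lambda u_\sigma-u^\dagger\|^2\le\|u_\sigma-u^\dagger\|^2+\omega_1^{-2t},\qquad\pi(\sigma,\lambda)\le C\Lambda^8\delta^2\omega^{b/2}\omega_1^4=C\Lambda^8\omega_1^{-2t},$$

and Theorem 3.4 applies. If $n\kappa/\alpha$ is polynomial in $1/\delta$, the remainder is smaller than the minimax rate by a power of $\delta$.

For orientation, let $t=s$ and $N\le4$. The classical a priori choice $\sigma\equiv\delta^2\omega^N$ then gives the constrained quantity an expectation of order $\delta^2\omega^N$. A choice $b\in(N,2N)$ allows it to be larger by a power of $1/\delta$.

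### 3.5 Optimality of the remainders

For one scalar parameter, the remainder in Theorem 3.3 can be replaced by $\delta^2$, see [16]. We show that this is impossible for weights. The reason is that a weight can copy a concentrated part of the signal into an arbitrary small pattern.

**Theorem 3.6.** *Let $\Omega=(0,1)$, $d=1$ and $M\ge1$. There are an absolute constant $c_*>0$ and a constant $C_M$, depending on $M,s,d_0$, with the following property. For every odd $n\ge C_M$ and every $\delta>0$ there exist an operator $S$ as in Section 3.1, parameters $\gamma_1,\gamma_2,h$ with $\kappa\le n^{C_M}$, and a finite set $\mathcal U\subset C^\infty(\overline\Omega)$ such that:*

*i) The smallest positive eigenvalue of $S^*S$ is $1$. Every $u^\dagger\in\mathcal U$ satisfies $|f|\le C_Mn^{3/2}\delta$ and admits a weight $\sigma\in W_{ad}$ with*

$$\mathbb E\|P_1u_\sigma-u^\dagger\|^2\le R(\sigma)\le\frac{n\delta^2}M,\qquad\mathbb E|u_\sigma|_\sigma^2\le C_Mn^2\delta^2 .$$

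*ii) For every estimator $\hat u=\hat u(y)$ there is $u^\dagger\in\mathcal U$ such that, with probability at least $1/2$,*

$$\min\big\{|S\hat u-f|^2,\ \|\hat u-u^\dagger\|^2\big\}\ge c_*n\delta^2 .$$

In this situation, for fixed $\alpha$, both $r_\delta$ and $\mathbb E\,\pi(\sigma,1)$ are at most $n\delta^2$ times a power of $\log n$. Hence the remainders of Theorems 3.3 and 3.4 cannot be reduced by more than logarithmic factors, even if an arbitrary leading constant is allowed.

*Proof.* By scaling the ground truths we may take $\delta=1$. Put $b:=\sqrt{80M}$.

*Step 1: A discrete construction.* For $w\in\mathbb R^{n-1}$ define the matrix $L_w$ by $(L_wv)_j:=\sum_{i\ne j}w_{|i-j|}(v_j-v_i)$. Let $\mathcal Z$ be the set of $z\in\mathbb R^n$ with $z_1=0$ and $z_{2j}=-z_{2j+1}\in\{\pm1\}$ for $1\le j\le(n-1)/2$. Given $z\in\mathcal Z$, put $a:=6ne_1+z$, so that $|a|\le7n$. Consider the linear system

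$$w_{j-1}=1+(6n)^{-1}(L_wz)_j,\qquad j=2,\dots,n .$$

Its right-hand side is a contraction in $w$ with constant $1/3$ in the maximum norm. It therefore has a solution $w\in[\frac12,\frac32]^{n-1}$. For this solution $(L_wa)_j=-6n$ for $j\ge2$. The entries of $L_wa$ sum to zero, and hence $L_wa=6n(ne_1-\mathbf 1)$.

Let $L:=(b/n)L_w$, and let $\psi$ be the unit vector in the direction of $ne_1-\mathbf 1$. Then

$$\tfrac b2I\preceq L\preceq\tfrac{3b}2I\ \text{ on }\mathbf 1^\perp,\qquad La\in\mathbb R\psi,\qquad|La|\le6bn .$$

*Step 2: Realization by a weight.* Fix $0\le\phi\in C_c^\infty(0,1)$ with $\|\phi\|=1$. The functions $\phi_j(x):=\sqrt n\,\phi(nx-j+1)$, $1\le j\le n$, are orthonormal. Define

$$\Pi u:=(\langle u,\phi_j\rangle)_{j\le n},\qquad B:=I+(b^2\sqrt n-1)\psi\psi^\top,\qquad S:=B\Pi .$$

Let $\mathcal U$ consist of the functions $u^\dagger=\Pi^*a$ with $z\in\mathcal Z$. The Cauchy–Schwarz inequality on each cell shows that

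$$\sum_{k=1}^{n-1}\frac{bw_k}{2n}E_{k/n}(u)\ge\langle\Pi u,L\Pi u\rangle, \tag{3.8}$$

with equality on the span of $1,\phi_1,\dots,\phi_n$. Put $\gamma_1:=n^{-4}$ and

$$\sigma(r):=\gamma_1+\frac{r^{1+2s}}t\sum_{k=1}^{n-1}\frac{bw_k}{2n}\,\chi_{(k/n-t,\,k/n)}(r).$$

Choose $t=n^{-C}\le1/(2n)$ with $C$ large. By Lemma 2.2 and (2.1), the contribution of the sum to $|u|_\sigma^2$ then differs from the left-hand side of (3.8) by at most $\gamma_1|u|_{H^s}^2$. Here $|\cdot|_{H^s}$ is the seminorm with weight one. We have $\sigma\in W_{ad}$ for $h:=\min\{d_0,1/(2n)\}$ and $\gamma_2:=1+b/t$, and so $\kappa\le n^{C_M}$.

Define the symmetric matrix $\tilde L$ by $\langle v,\tilde Lv\rangle:=\min\{|u|_\sigma^2:\Pi u=v\}$. Then $\tilde L\succeq L$ by (3.8). For an upper bound, let $v_0$ be the projection of $v$ onto $\mathbf 1^\perp$, and take $u=\Pi^*v_0$ plus the constant for which $\Pi u=v$. Since $|u|_{H^s}^2\le Cn^2|v_0|^2$, we obtain $\tilde L\preceq(1+1/n)L$ for large $n$.

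*Step 3: Proof of i).* We have $H_\sigma=B(B^2+\tilde L)^{-1}B$ and $f=Ba$. Hence $|f|\le7b^2n^{3/2}$, and

$$|(I-H_\sigma)f|=|H_\sigma B^{-1}\tilde La|\le|B^{-1}La|+|(\tilde L-L)a|\le\frac{6\sqrt n}b+11b .$$

On $\{\mathbf 1,\psi\}^\perp$ we have $Bv=v$ and $\langle v,\tilde Lv\rangle\ge\frac b2|v|^2$. By the Courant–Fischer theorem, all but two eigenvalues of $H_\sigma$ are at most $2/b$. Thus, for large $n$,

$$R(\sigma)\le\frac{76n}{b^2}+242b^2+2\le\frac nM .$$

Next, $P_1=\Pi^*\Pi$ and $B\succeq I$, so $\|P_1u_\sigma-u^\dagger\|=|\Pi u_\sigma-a|\le|Su_\sigma-f|$. Finally, $[f]_\sigma^2$ is at most the optimal value of (P) with datum $f$, which is at most $\langle a,\tilde La\rangle$. Therefore $\mathbb E|u_\sigma|_\sigma^2\le\langle a,\tilde La\rangle+n\le C_Mn^2$.

*Step 4: Proof of ii).* Draw $z$ uniformly from $\mathcal Z$. The orthonormal vectors $\nu_j:=(e_{2j}-e_{2j+1})/\sqrt2$ are orthogonal to $e_1$ and $\psi$. Hence $f=6nBe_1+z$, and $\langle y,\nu_j\rangle=\sqrt2z_{2j}+\langle\xi,\nu_j\rangle$.

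Given $y$, the signs $z_{2j}$ are independent. If $|\langle y,\nu_j\rangle|\le1$, each value of $z_{2j}$ has conditional probability bounded below by an absolute constant. By the law of large numbers this happens for a fixed fraction of the indices, with probability tending to one. Applying the law of large numbers again, conditionally on $y$, we see that every guess of the signs is wrong for at least $c_*n$ indices with probability tending to one, uniformly over all guessing rules.

Apply this to the signs of $\langle\Pi\hat u,\nu_j\rangle$. Each wrong sign contributes at least $2$ to $|\Pi\hat u-a|^2$, and this quantity is a lower bound for both errors in ii). The resulting probability bound holds on average over $z$, and hence for some $z$. ∎

## 4 Nonlinear case

Let $U_{ad}\subset H^s(\Omega)^k$ be nonempty, and let $S$ be any map from $U_{ad}$ into a Hilbert space. The energy of a vector valued function is the sum of the energies of its components. This setting includes the estimation of the convection term in [14, Section 4.3].

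Solutions of (P) over $U_{ad}$ may now be nonunique and may jump as the weight varies. We therefore compare with approximate solutions, which is a weaker benchmark than that of Section 3.

**Definition 4.1.** For $\varepsilon\ge0$, let $\operatorname{Sol}_\varepsilon(\sigma,y)$ be the set of all $u\in U_{ad}$ with

$$|S(u)-y|^2+e^{-\varepsilon}|u|_\sigma^2\le\inf_{v\in U_{ad}}\big(|S(v)-y|^2+e^{\varepsilon}|v|_\sigma^2\big).$$

Thus $\operatorname{Sol}_0$ is the solution set of (P). The definition of dist gives

$$\operatorname{Sol}_{\varepsilon'}(\sigma,y)\subset\operatorname{Sol}_{\varepsilon'+\varepsilon}(\tau,y)\qquad\text{if }\operatorname{dist}(\sigma,\tau)\le\varepsilon. \tag{4.1}$$

Fix $\varepsilon\in(0,1]$ and $\alpha\in(0,1)$, and set $\Gamma:=\varepsilon^{-2}\log^5(\kappa/\varepsilon)+\log(1/\alpha)$. By Theorem 2.6 there is an $\varepsilon$-net $\mathcal T\subset W_{ad}$ with $\log(|\mathcal T|/\alpha)\le C\Gamma$. The selections and suprema below are assumed to be measurable.

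### 4.1 One measurement

Let $y=S(u^\dagger)+\delta\xi\in\mathbb R^n$ with standard Gaussian $\xi$, and assume that (P) is solvable for all weights and data. We use the familiar device of splitting a Gaussian measurement, see for example [20]. Draw an independent standard Gaussian vector $\zeta$, fix $\theta\in(0,1]$, and put

$$y_1:=y+\theta\delta\zeta,\qquad y_2:=y-\delta\zeta/\theta .$$

Choose $u_\tau\in\operatorname{Sol}_0(\tau,y_1)$ for each $\tau\in\mathcal T$. Let $\hat u$ be one of these candidates whose state is closest to $y_2$.

**Proposition 4.2.** *With probability at least $1-\alpha$,*

$$|S(\hat u)-S(u^\dagger)|\le\inf_{\sigma\in W_{ad}}\ \sup_{u\in\operatorname{Sol}_\varepsilon(\sigma,y_1)}|S(u)-S(u^\dagger)|+C\,\frac{\delta\sqrt\Gamma}\theta .$$

*Proof.* Write $f=S(u^\dagger)$, $f_\tau=S(u_\tau)$ and $\hat f=S(\hat u)$. The vectors $y_1$ and $y_2$ are independent, and $y_2-f$ is white noise of level at most $\sqrt2\delta/\theta$. Condition on $y_1$ and put $t:=C\delta\sqrt\Gamma/\theta$. With probability at least $1-\alpha$,

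$$\langle y_2-f,f_\tau-f_{\tau'}\rangle\le t\,|f_\tau-f_{\tau'}|\qquad\text{for all }\tau,\tau'\in\mathcal T .$$

The choice of $\hat u$ then gives $|\hat f-f|^2-|f_\tau-f|^2\le2t(|\hat f-f|+|f_\tau-f|)$. Hence $|\hat f-f|\le|f_\tau-f|+2t$ for all $\tau\in\mathcal T$. By (4.1), every set $\operatorname{Sol}_\varepsilon(\sigma,y_1)$ contains one of the $u_\tau$. ∎

### 4.2 Training sets

Let $(u_i^\dagger,y_i)_{i\le m}$ be independent copies of a pair $(u^\dagger,y)$ with an arbitrary distribution. Let $J$ be a loss with values in $[0,1]$, for instance $J(u,u^\dagger)=\min\{1,\|u-u^\dagger\|^2\}$. Put

$$\mathcal R_\varepsilon(\sigma):=\mathbb E\sup_{u\in\operatorname{Sol}_\varepsilon(\sigma,y)}J(u,u^\dagger),$$

with $\sup\emptyset:=0$, and let $\hat{\mathcal R}_\varepsilon(\sigma)$ be the corresponding average over the training set. The tolerance $\varepsilon$ plays the role of the margin in the classification bounds of [21].

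**Proposition 4.3.** *With probability at least $1-\alpha$, all $\sigma\in W_{ad}$ satisfy*

$$\mathcal R_0(\sigma)-C\sqrt{\Gamma/m}\ \le\ \hat{\mathcal R}_{2\varepsilon}(\sigma)\ \le\ \mathcal R_{4\varepsilon}(\sigma)+C\sqrt{\Gamma/m}.$$

*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ we have $|\hat{\mathcal R}_{\varepsilon'}(\tau)-\mathcal R_{\varepsilon'}(\tau)|\le C\sqrt{\Gamma/m}$ for all $\tau\in\mathcal T$ and $\varepsilon'\in\{\varepsilon,3\varepsilon\}$. Given $\sigma$, choose $\tau\in\mathcal T$ within distance $\varepsilon$. Then (4.1) yields

$$\mathcal R_0(\sigma)\le\mathcal R_\varepsilon(\tau),\qquad\hat{\mathcal R}_\varepsilon(\tau)\le\hat{\mathcal R}_{2\varepsilon}(\sigma)\le\hat{\mathcal R}_{3\varepsilon}(\tau),\qquad\mathcal R_{3\varepsilon}(\tau)\le\mathcal R_{4\varepsilon}(\sigma),$$

and the claim follows. ∎

In particular, a minimizer $\hat\sigma$ of $\hat{\mathcal R}_{2\varepsilon}$ satisfies $\mathcal R_0(\hat\sigma)\le\inf_\sigma\mathcal R_{4\varepsilon}(\sigma)+C\sqrt{\Gamma/m}$ on this event. For fixed tolerance and accuracy, a number of training pairs that is polylogarithmic in $\kappa$ thus suffices. No uniqueness or second order condition for the lower level problem is needed.
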